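# The Exact Signal Threshold for the Oracle Property in High-Dimensional Function-on-Scalar Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies with curves or images as outcomes often involve very many predictors with small effects. Fan and Reimherr proved an oracle property for the adaptive function-on-scalar lasso, AFSL, when the smallest squared effect is of larger order than $I_0^2\log(I)/N$, where $I_0$ of $I$ predictors are active and $N$ is the sample size. Here the exact threshold, including its constant, is found for every Gaussian error covariance $C$. It is given by a variational formula in the Fredholm determinant of $C$. Above the threshold, AFSL with new weights has the oracle property. Below it, every method fails with worst-case probability tending to one. The weights are computed in polynomial time without knowing $C$, and the irrepresentable condition is replaced by the availability of an approximate inverse of the design on sparse sets. The same weights are simultaneously optimal in a scale of regularized Cameron–Martin norms.

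## 1 Introduction

A growing number of studies record a curve or an image for each subject and relate it to a long list of scalar predictors. In genetic applications few predictors matter, and their effects are small. The reach of a selection method is then set by the smallest effect it can find, and a constant factor in the squared effect is the same factor in the required sample size. In this paper we determine that smallest effect for the function-on-scalar linear model with Gaussian errors, and we construct an estimate which attains it.

Selection in this model was studied by Chen et al. (2016) and by Barber et al. (2017), who introduced the function-on-scalar lasso, FSL. Fan and Reimherr (2017) proposed its adaptive version, AFSL. They proved an oracle property under an irrepresentable condition and the requirement $b_N^2\gg I_0^2\log(I)/N$ on the smallest effect $b_N$. Parodi and Reimherr (2018) and Mirshani and Reimherr (2021) added smoothing, and the latter paper retains both conditions.

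More is known outside the functional setting. For scalar outcomes, multistage methods reach the order $\log(I)/N$ (Zhang, 2013). Exact constants are known in sequence models (Butucea et al., 2018; Gao and Stoev, 2020), and there are optimal results for independent or nearly isometric designs (Ndaoud and Tsybakov, 2020; Ndaoud, 2020; Roy et al., 2022). For groups, Lounici et al. (2011) analyze the thresholded group lasso, and Butucea and Stepanova (2017) find sharp boundaries for smooth components in white noise. The closest work to ours is Butucea et al. (2023), which gives necessary and sufficient conditions for selecting independently observed groups and also treats anisotropic noise. Separation rates for a single test under a general covariance appear in Laurent et al. (2012) and Blanchard and Fermanian (2021). To our knowledge, the exact selection threshold for a general covariance has not been published, even for an orthogonal design and a known covariance.

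Our contributions are the following. (1) We give a formula for the threshold which is valid for every sequence of covariance operators. (2) We attain it in polynomial time, with $C$ unknown and no restriction on its trace or rank. (3) We prove a strong converse for every design, and we find the exact minimax cost of correlation between predictors. (4) We show that the same procedure finds effects far below the minimax threshold when they lie along directions of small error variance. A new statistic is needed for this. Even in an orthogonal design, ranking estimates by their norms, as FSL, AFSL and best subset selection do, can require 35% more squared signal than is necessary.

Section 2 gives background and defines the threshold. Section 3 constructs the weights, and Section 4 states the oracle property and its converse. Section 5 concludes. Proofs are in the Appendix.

## 2 Background

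Let $\mathcal H$ be a real separable Hilbert space with norm $\|\cdot\|$. We observe

$$Y_n=\sum_{i=1}^I X_{ni}\beta_i^\star+\varepsilon_n,\qquad 1\le n\le N, \tag{1}$$

where $X_{ni}\in\mathbb R$ and the other terms lie in $\mathcal H$. Put

$$\mathcal S=\{i:\beta_i^\star\ne0\},\quad I_0=|\mathcal S|,\quad b_N=\min_{i\in\mathcal S}\|\beta_i^\star\|,\quad L=\log I,\quad \ell=\log I_0 .$$

Let $\mathsf X=N^{-1/2}\{X_{ni}\}$ have columns $x_i$. Let $Q_T$ be the projection onto the orthogonal complement of $\{x_i:i\in T\}$. We write $|\cdot|$ for Euclidean length, and $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms.

Given a preliminary estimate $\tilde\beta$, the AFSL estimate $\hat\beta$ minimizes

$$\frac12\sum_{n=1}^N\Big\|Y_n-\sum_iX_{ni}\beta_i\Big\|^2+\lambda\sum_{i=1}^I\tilde w_i\|\beta_i\|,\qquad \tilde w_i=\|\tilde\beta_i\|^{-1}. \tag{2}$$

An infinite weight removes the predictor. Fan and Reimherr take $\tilde\beta$ to be FSL. We keep (2) and change $\tilde\beta$.

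Let the error covariance $C\neq0$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$, extended by zeros if $\mathcal H$ is finite dimensional. With $\phi(x)=-\log(1-x)-x$, define

$$\Lambda(u)=-\log\det(1-uC)-u\operatorname{tr}C=\sum_k\phi(u\mu_k),\qquad u<1/\mu_1 .$$

**Definition 1.** The *selection threshold* of $C$ is

$$\Psi_C(\ell,L)=\inf_{0<u<v<1/\mu_1}F_C(u,v),\qquad F_C(u,v)=\frac{2\ell-\Lambda(u)}{u}+\frac{2L+\Lambda(v)-\Lambda(u)}{v-u}.$$

Lemma 1 shows that $\Psi_C$ is of order $\nu L$, where

$$\nu=\max\{\mu_1,\ \|C\|_{HS}/\sqrt L\}.$$

The formula simplifies at the two extremes.

**Example 1.** If $\|C\|_{HS}^2=o(\mu_1^2L)$, and in particular if $C$ is fixed, then $\Psi_C\sim2\mu_1(\sqrt L+\sqrt\ell)^2$. This is the known scalar boundary with variance $\mu_1$.

**Example 2.** If $\mu_1^2L=o(\|C\|_{HS}^2)$, as for errors with very short range dependence, then $\Psi_C\sim2\|C\|_{HS}(\sqrt L+\sqrt\ell)$.

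The norm of an effect ignores its direction. To account for direction we use, for $\rho\ge0$,

$$\|h\|_\rho^2=\langle h,(1+\rho C)^{-1}h\rangle,\qquad C_\rho=C(1+\rho C)^{-1}.$$

Here $C_\rho$ is the error covariance in the Hilbert space $(\mathcal H,\|\cdot\|_\rho)$. The case $\rho=0$ is the original norm, and $\rho\|h\|_\rho^2$ increases to the squared Cameron–Martin norm as $\rho\to\infty$.

## 3 Resolvent Weights for Adaptive Function-on-Scalar Regression

Suppose first that $C$ is known. For $a\in\mathbb R^N$ let $Y(a)=\sum_na_nY_n$, and for $u<v<1/\mu_1$ put

$$V_u(a)=\langle Y(a),(1-uC)^{-1}Y(a)\rangle-|a|^2\operatorname{tr}\{C(1-uC)^{-1}\},$$

$$t(u,v)=\frac{2L+\Lambda(v)-\Lambda(u)}{v-u}-\Lambda'(u).$$

If $|a|\le1$ and $Y(a)$ has mean zero, then $V_u(a)$ exceeds $t(u,v)$ with probability at most $1/I$. Negative $u$ gives a regularized Hotelling statistic (Chen et al., 2011). The worst case in the original norm calls for *positive* $u$, which gives extra weight to the noisiest directions. Weighted chi-square statistics and their Gaussian least favorable priors are classical in minimax testing (Ermakov, 1990, 2008).

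To choose the vectors $a$, fix an upper bound $s$ for $I_0$ and an $N\times I$ matrix $Z$ with columns $z_i$. Set

$$B=\mathbf I-Z^\top\mathsf X,\qquad \omega=\max_i|z_i|^2 .$$

As in the debiasing methods of Zhang and Zhang (2014) and Javanmard and Montanari (2014), $Z$ should make $B$ small. For $|T|\le s$, let $a_i(T)\in\mathbb R^N$ solve

$$a_i(T)=z_i+\sum_{k\in T}B_{ik}a_k(T),\qquad 1\le i\le I. \tag{3}$$

For $i\in T$, $Y(a_i(T))$ is the instrumental variables estimate of $\sqrt N\beta_i^\star$ in the model $T$. For $i\notin T$, it is $z_i$ applied to the residuals of that fit.

The procedure uses the outcomes only through $G=\{\langle Y_n,Y_{n'}\rangle\}$. It has a tuning constant $\eta>0$. Let

$$\hat\tau_T=\operatorname{tr}(Q_TG)/(N-|T|),\qquad n_s=s\lceil2+\log_2s\rceil .$$

**Screening.** Start from $T=\emptyset$. Repeat $n_s$ times: replace $T$ by the indices of the $s$ largest values of $a_i(T)^\top(G-\hat\tau_T\mathbf I)a_i(T)$. Call the result $T_0$.

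**Calibration.** Put $Q=Q_{T_0}$, $\hat W=G-\hat\tau_{T_0}\mathbf I$ and $\hat H=Q\hat WQ/N$. Define

$$\hat\nu=\max\{\|\hat H\|_{op},\|\hat H\|_{HS}/\sqrt L\},\qquad\hat\Lambda(u)=-\log\det(\mathbf I-u\hat H),$$

$$\hat V_u(a)=a^\top\hat Wa+\frac uN\,a^\top\hat WQ(\mathbf I-u\hat H)^{-1}Q\hat Wa-\hat\Lambda'(u)|a|^2 .$$

Let $\hat t$ be $t$ with $\hat\Lambda$ in place of $\Lambda$. Let $\hat{\mathcal U}$ consist of the integer multiples $u$ of $1/(\hat\nu L)$ with $|u|\hat\nu\le1/\eta$ and $\mathbf I-u\hat H\succeq\eta\mathbf I$. The score of $a$ is

$$R(a)=\max\big\{\hat V_u(a)-\omega\hat t(u,v):\ u,v\in\hat{\mathcal U},\ (v-u)\hat\nu\ge\eta\big\}-\eta\omega\hat\nu L .$$

**Selection.** Start from $T_0$. Repeat $n_s$ times: replace $T$ by a set $T^+$, $|T^+|\le s$, which maximizes $\sum_{i\in T^+}R(a_i(T))$. Call the result $\tilde{\mathcal S}$, and let $\tilde\beta$ be least squares on $\tilde{\mathcal S}$.

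Given $G$ and $Z$, the cost is polynomial in $N$ and $I$. The iterations are modeled on hard thresholding methods (Foucart, 2011; Ndaoud, 2020). Centering a squared norm by an estimated trace is an idea of Bai and Saranadasa (1996).

**Example 3 (Orthogonal Design).** Let $N=I$, $\mathsf X=Z=\mathbf I$ and $s=I_0=\lfloor I/L^2\rfloor$, so that $\ell\sim L$. Let $C$ have one eigenvalue equal to $1$ and $d=\lceil L^4\rceil$ eigenvalues equal to $2\sqrt{L/d}$. Applying (5) below to the two groups of eigenvalues gives

$$\Psi_C\sim L\inf_{0<v<1}(8/v+2v)=10L .$$

Let every nonzero $\beta_i^\star$ point along the first eigenfunction, with $N\|\beta_i^\star\|^2=cL$. Up to a common additive constant, the least squares estimates satisfy

$$N\|\hat\beta_i^{LS}\|^2=(\sqrt N\|\beta_i^\star\|+g_i)^2+\sqrt{8L}\,h_i .$$

Here the $g_i$ are standard normal, the $h_i$ are standardized $\chi^2_d$ variables, and all are independent. By Cramér's moderate deviation theorem, $P(\pm h_i>\sqrt{2yL})=I^{-y+o(1)}$ for fixed $y>0$. So the largest null value is at least $(4-o_P(1))L$.

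Among the $I^{1-o(1)}$ true predictors, some $i$ has $g_i\sim-\sqrt{3L/2}$ and $h_i\le-(1-o_P(1))\sqrt{L/2}$, since the two exponents are $3/4$ and $1/4$. Its value is at most $\{(\sqrt c-\sqrt{3/2})^2-2+o_P(1)\}L$. This lies below the largest null value whenever $c<13.5$.

In this design FSL, AFSL with FSL weights, and best subset selection all rank by $\|\hat\beta_i^{LS}\|$. They therefore fail for $c<13.5$, however they are tuned. By Theorem 1, the new weights succeed for every $c>10$.

## 4 Oracle Property

All quantities, including $\mathcal H$ and $C$, may depend on $N$ unless they are called fixed.

**Assumption 1.** Model (1) holds with a deterministic design, $|x_i|=1$ for all $i$, and independent $\mathcal N(0,C)$ errors. Also $I\to\infty$ and $1\le I_0\le I/2$.

Let $\hat\beta_O$ be least squares on $\mathcal S$, extended by zeros, and let $\hat\Sigma_{11}=\mathsf X_{\mathcal S}^\top\mathsf X_{\mathcal S}$. The next definition is that of Fan and Reimherr.

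**Definition 2.** An estimate $\hat\beta$ has the *functional oracle property* if its support is $\mathcal S$ with probability tending to one and $\sqrt N\|\hat\beta-\hat\beta_O\|=o_P(1)$ in $\mathcal H^I$.

**Assumption 2.** We have $I_0\le s\le I$ and the following.

1. **Approximate Inverse:** $\omega=O(1)$, and for some $\delta\to0$ one of these holds uniformly over $|U|\le3s$:
   - (a) every absolute row sum and column sum of $B_{UU}$ is at most $\delta$;
   - (b) $\|B_{UU}\|_{op}\le\delta$ and $\|Z_U\|_{op}=O(1)$.
2. **Sample Size:** $\tau_1sL=o(N)$, where $\tau_1=\sigma_{\max}(\hat\Sigma_{11})\in[1,I_0]$.

Let $\kappa_k=\min_{|U|\le k}\sigma_{\min}(\mathsf X_U^\top\mathsf X_U)$.

**Proposition 1.** *Assumption 2.1 holds in each of the following cases.*

1. *$\kappa_k\ge\kappa$ for a fixed $\kappa>0$ and some $k\gg s^2$. Let $z_i$ minimize $|z|$ subject to $|\mathsf X^\top z-e_i|_\infty\le\{\kappa(k-1)\}^{-1/2}$. Then $\omega\le1/\kappa$.*
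2. *The restricted isometry constant of $\mathsf X$ of order $3s$ tends to zero. Take $Z=\mathsf X$, so that $\omega=1$.*
3. *The design is obtained by standardizing independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma$ is a known correlation matrix with spectrum bounded away from $0$ and $\infty$, and $sL=o(N)$. Then the assumption holds with probability tending to one, with $\omega=\max_i(\Sigma^{-1})_{ii}+o(1)$.*

Assumption 2 and the design conditions of Fan and Reimherr are not nested for arbitrary deterministic designs, but two comparisons can be made. When $b_N$ is bounded, their signal condition forces $I_0^2L=o(N)$. In that regime, with $s\asymp I_0$, case 1 covers Gaussian designs with any unknown correlation matrix whose smallest eigenvalue is bounded below.

Their condition $\|\hat\Sigma_{21}\hat\Sigma_{11}^{-1}\|_{op}<1$, where $\hat\Sigma_{21}=\mathsf X_{\mathcal S^c}^\top\mathsf X_{\mathcal S}$, also restricts which predictors may be active. The row space of $\mathsf X$ contains $(e_i,\hat\Sigma_{21}\hat\Sigma_{11}^{-1}e_i)$, so the projection $\Pi$ onto it has $\Pi_{ii}>1/2$ for $i\in\mathcal S$. Since $\operatorname{tr}\Pi\le N$, fewer than $2N$ predictors are eligible. Assumption 2.1 places no restriction on the location of the support.

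Our main result is the following.

**Theorem 1 (Functional Oracle Property).** *Fix $\epsilon\in(0,1)$ and $r\ge0$. There is $\eta_0=\eta_0(\epsilon,r)>0$ such that the following holds for every fixed $\eta\in(0,\eta_0]$. Let Assumptions 1 and 2 hold. Suppose that for each $i\in\mathcal S$ there is $\rho_i\in[0,r/\nu]$ with*

$$N\|\beta_i^\star\|_{\rho_i}^2\ge(1+\epsilon)\,\omega\,\Psi_{C_{\rho_i}}(\ell,L). \tag{4}$$

*In particular, it suffices that $Nb_N^2\ge(1+\epsilon)\omega\Psi_C(\ell,L)$.*

1. *We have $P(\tilde{\mathcal S}=\mathcal S)\to1$, and hence $P(\tilde\beta=\hat\beta_O)\to1$.*
2. *If also $\sigma_{\min}(\hat\Sigma_{11})$ is bounded away from zero and $\lambda\sqrt{I_0}\ll\min(Nb_N^2,\sqrt Nb_N)$, then the AFSL estimate (2) has the functional oracle property.*

The procedure is not given $C$, $I_0$ or the $\rho_i$. The upper bounds on $\lambda$ are those of Fan and Reimherr, and their lower bound is no longer needed. The converse requires no condition on the design.

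**Theorem 2 (Strong Converse).** *Let Assumption 1 hold, fix $\epsilon\in(0,1)$, and let $\rho\ge0$. Suppose some set $\mathcal R$ with $|\mathcal R|\le I_0/2$ has $|Q_{\mathcal R}x_i|^2\le1/\omega_*$ for all $i$. (The choice $\mathcal R=\emptyset$, $\omega_*=1$ is always allowed.) Let $\mathcal B$ contain all $\beta$ with between $1$ and $I_0$ nonzero coordinates, each satisfying*

$$N\|\beta_i\|_\rho^2\ge(1-\epsilon)\,\omega_*\Psi_{C_\rho}(\ell,L).$$

*Then, even if $C$ is known,*

$$\sup_{\hat{\mathcal S}}\ \inf_{\beta\in\mathcal B}P_\beta(\hat{\mathcal S}=\operatorname{supp}\beta)\to0 .$$

Thus (4) is exact, for each $\rho$, on every design sequence satisfying Assumption 2 with $\omega\to1$. For correlated designs it is exact in the minimax sense.

**Corollary 1.** *Fix $\kappa\in(0,1)$, and let $I_0\to\infty$, $I_0\le I/2$ and $I_0^2\ll k\ll N/L$. Consider all designs with unit columns and $\kappa_k\ge\kappa$, and all $\beta\neq0$ with at most $I_0$ nonzero coordinates, each of norm at least $b$. The critical signal is*

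$$b_*^2=\frac{\Psi_C(\log I_0,\log I)}{\kappa N}.$$

*If $b^2\ge(1+\epsilon)b_*^2$, then with $s=I_0$ and $\eta$ small, $P(\tilde\beta=\hat\beta_O)\to1$ uniformly. If $b^2\le(1-\epsilon)b_*^2$, the worst-case probability of correct selection tends to zero for every method.*

**Corollary 2.** *Let $C$ and $\varsigma>0$ be fixed, and let $\eta$ be small enough. Then Theorem 1 holds with (4) replaced by*

$$N\min_{i\in\mathcal S}\langle\beta_i^\star,(C+\varsigma)^{-1}\beta_i^\star\rangle\ge2\omega(\sqrt L+\sqrt\ell)^2 .$$

An effect along the $k$th eigenfunction therefore needs only the fraction $(\mu_k+\varsigma)/\mu_1$ of the worst-case squared signal. In infinite dimensions this fraction can be arbitrarily small.

## 5 Conclusion and Future Work

We have found the exact signal strength at which the oracle property becomes attainable in Gaussian function-on-scalar regression. AFSL reaches it once its weights come from a resolvent of the error covariance, and that resolvent can be estimated at no first order cost.

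Several questions remain. For general deterministic designs our construction of $Z$ uses sparse eigenvalues of order larger than $I_0^2$, and we do not know whether the constant $1/\kappa$ survives when only order $I_0$ is controlled. It would be useful to let $\rho\nu$ grow at an explicit rate, and to allow non-Gaussian errors. Finally, the results are asymptotic, and we have not studied the procedure numerically.

## Appendix A: Proofs

We write $\lesssim$ for inequality up to a constant independent of $N$, and $K$ for such a constant.

### A.1 Preliminary

**Lemma 1.** *Let $0\le\ell\le L$, $\Psi=\Psi_C(\ell,L)$ and $F=F_C$.*

1. *$2\nu L\le\Psi<17\nu L$. If $F(u,v)\le17\nu L$, then $v-u\ge1/(9\nu)$ and $v\le34/\nu$.*
2. *For $\epsilon>0$ there is $c=c(\epsilon)\in(0,1)$ and a pair with $F(u,v)\le(1+\epsilon)\Psi$, $\min(u,v-u)\ge c/\nu$, $v\le34/\nu$ and $1-v\mu_1\ge c$.*
3. *For $\epsilon>0$ there is $\zeta=\zeta(\epsilon)\in(0,1/2)$ such that $\ell'=(\ell-\zeta L)_+$ and $L'=(1-\zeta)L$ satisfy $\Psi_C(\ell',L')\ge(1-\epsilon)\Psi$.*

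*Proof.* We have $F=2\ell/u+2L/(v-u)+\Gamma$, where

$$\Gamma(u,v)=\frac v{v-u}\Big\{\frac{\Lambda(v)}v-\frac{\Lambda(u)}u\Big\}=\sum_{n\ge2}\frac{\operatorname{tr}C^n}n\sum_{i=1}^{n-1}v^iu^{n-1-i}.$$

The function $\Gamma$ is additive over eigenvalues, and

$$\frac v2\|C\|_{HS}^2\le\Gamma\le v\|C\|_{HS}^2\Big(\frac12+\frac{v\mu_1}{1-v\mu_1}\Big). \tag{5}$$

So $F\ge2L/(v-u)+v\|C\|_{HS}^2/2$. Together with $v<1/\mu_1$, this gives the lower bound and the restrictions in part 1. The upper bound follows from $v=2u=1/(2\nu)$.

For $c\in(0,1)$ let $u'=(1-c)u+cv$. Since $\Lambda(u)/u$ increases, $F(u',v)\le F(u,v)/(1-c)$. By the series for $\Gamma$, multiplying both arguments by $1-c$ costs at most another factor $1/(1-c)$. Applying both changes to a near minimizer, and then decreasing $c$, proves part 2.

Since $u'\ge cv$ and $F\ge2L/v$, we also obtain

$$\Psi_C(\ell+c^2L,L)\le\{(1-c)^{-1}+c\}\Psi_C(\ell,L).$$

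With $\zeta=c^2$ and $c$ small, part 3 follows from

$$(1-\zeta)\Psi\le\Psi_C((1-\zeta)\ell,L')\le\Psi_C(\ell'+\zeta L',L').\qquad\square$$

Examples 1 and 2 follow from (5) and the identity $\inf_u\{2\ell/u+2L/(v-u)\}=2(\sqrt\ell+\sqrt L)^2/v$. In the first, let $v\mu_1\uparrow1$ slowly. In the second, take $v=2(\sqrt\ell+\sqrt L)/\|C\|_{HS}$.

**Lemma 2.** *Let $|a|\le1$, $\theta=\mathbb EY(a)$, $u<v<1/\mu_1$ and $x\ge0$. If $\theta=0$, then*

$$P\{V_u(a)\ge t(u,v)+x\}\le I^{-1}e^{-(v-u)x/2}.$$

*For any $\theta$, and any $\rho\ge0$ with $u+\rho>0$,*

$$P\{V_u(a)\le t(u,v)+\|\theta\|_\rho^2-F_{C_\rho}(u+\rho,v+\rho)-x\}\le I_0^{-1}e^{-(u+\rho)x/2}.$$

*Proof.* Work in an eigenbasis of $C$. For $u+y<1/\mu_1$, Gaussian integration gives

$$2\log\mathbb Ee^{yV_u(a)/2}=\sum_k\phi\Big(\frac{y|a|^2\mu_k}{1-u\mu_k}\Big)+\sum_k\frac{y\theta_k^2}{1-(u+y|a|^2)\mu_k}.$$

For either sign of $y$, every term is nondecreasing in $|a|$. At $|a|=1$ the right side equals

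$$\Lambda(u+y)-\Lambda(u)-y\Lambda'(u)+y\langle\theta,(1-(u+y)C)^{-1}\theta\rangle .$$

Apply Markov's inequality with $y=v-u$ and with $y=-(u+\rho)$. In the second case use

$$F_{C_\rho}(u+\rho,v+\rho)=\frac{2\ell-\Lambda(u)+\Lambda(-\rho)}{u+\rho}+t(u,v)+\Lambda'(u),$$

which follows from $\det(1-(u+\rho)C_\rho)=\det(1-uC)/\det(1+\rho C)$. $\square$

Define $E:\mathcal H\to\mathbb R^N$ by $Eh=\{\langle\varepsilon_n,h\rangle\}$. Put $\tau=\operatorname{tr}C$ and $W=EE^*-\tau\mathbf I$.

**Lemma 3.** *Suppose $\mu_1\le1$, $\|C\|_{HS}^2\le L$ and $1\le L=o(N)$. Let a symmetric matrix $M$, a projection $P$ of rank $k$, and $y\in\mathcal H$ be deterministic. For $x\ge1$, each of the following has probability at least $1-Ke^{-x}$:*

1. *$|\operatorname{tr}(MW)|\lesssim\|M\|_{HS}\sqrt{Lx}+\|M\|_{op}\mu_1x$.*
2. *$\|WP\|_{HS}\lesssim\sqrt{(N+x)(kL+x)}$.*
3. *$|WEy-NECy|\lesssim N\sqrt L\,\|C^{1/2}y\|$, provided $x=O(L)$.*

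*Proof.* For independent standard normals $g_i$ and weights $c_i\ge0$, Lemma 1 of Laurent and Massart (2000) gives

$$\Big|\sum c_i(g_i^2-1)\Big|\le2|c|\sqrt x+2|c|_\infty x$$

with probability at least $1-2e^{-x}$. Diagonalize $M$ and $C$, and treat positive and negative weights separately. This proves part 1.

For part 2 we use Gaussian decoupling. If $E'$ is an independent copy of $E$, then $E_\pm=(E\pm E')/\sqrt2$ are independent copies, and

$$W=\mathbb E(E_+E_-^*+E_-E_+^*\mid E).$$

So the $L^p$ norm of $\|WP\|_{HS}$ is at most twice that of $\|E_+E_-^*P\|_{HS}$. The length of a centered Gaussian element with covariance $D$ has $L^p$ norm $\lesssim(\operatorname{tr}D+p\|D\|_{op})^{1/2}$. Given $E_-$, this yields the bound $\sqrt{N+p}\,\|C^{1/2}E_-^*P\|_{HS}$. A second application bounds the last factor by $\sqrt{kL+p}$. Now use Markov's inequality with $p=x+1$.

For part 3, scale so that $\|C^{1/2}y\|=1$. Then $g=Ey$ is standard normal and $h=Cy$ has $\|h\|\le1$. Write $\varepsilon_n=g_nh+\varepsilon_n^\circ$, where the $\varepsilon^\circ_n$ are independent of $g$ and have covariance $C-h\otimes h\preceq C$. With $E^\circ$ and $W^\circ$ defined accordingly,

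$$Wg-NEh=(|g|^2-N)Eh+(g^\top E^\circ h)g+W^\circ g-\|h\|^2g .$$

Each term is $O(N\sqrt L)$. For the third, apply part 2 conditionally on $g$. The others follow from normal and chi-square tail bounds. $\square$

Let $\|\cdot\|_*$ be the largest absolute row or column sum under Assumption 2.1(a), and the operator norm under 2.1(b). In both cases it is submultiplicative and dominates the operator norm.

**Lemma 4.** *Under Assumption 2.1, if $|T|,|T'|\le s$ and $|T\cup T'\cup J|\le3s$, then*

$$a_j(T)=a_j(T')+\sum_{k\in T\triangle T'}D_{jk}a_k(T'),\qquad j\in J,$$

*for a deterministic matrix $D$ with $\|D\|_*\le\delta/(1-\delta)$. Moreover, $|a_j(T)-z_j|\lesssim\delta$, and $a_j(T)^\top x_k=1\{j=k\}$ for $k\in T$. In case (b), the matrix with columns $a_j(T)$, $j\in J$, has bounded operator norm.*

*Proof.* Equation (3) has a unique solution because $\|B_{TT}\|_*<1$. Restrict all indices to $T\cup T'\cup J$, and let $1_T$ be the diagonal indicator matrix of $T$. Subtracting the two systems gives

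$$a(T)-a(T')=(\mathbf I-B1_T)^{-1}B(1_T-1_{T'})a(T').$$

This is the first claim. The bounds on $a_j(T)$ follow by taking $T'=\emptyset$. Finally, take inner products of (3) with $x_k$, $k\in T$. The resulting scalar system has the unique solution $e_k$. $\square$

### A.2 Theorem 1: Proof

The procedure is scale equivariant, so assume $\nu=1$. Put

$$\theta_j=\sqrt N\beta_j^\star,\qquad a_j=a_j(\mathcal S),\qquad \hat\theta_j=Y(a_j)=\theta_j+E^*a_j,$$

$$m_j=\|\theta_j\|^2+L,\qquad m(U)=\sum_{j\in U}m_j,\qquad d(T)=\sum_{j\in\mathcal S\setminus T}\|\theta_j\|^2 .$$

Let $\Theta h=\sum_j\langle\theta_j,h\rangle x_j$, so that $G=(\Theta+E)(\Theta+E)^*$.

All bounds below hold with probability tending to one, uniformly in their indices. In tail bounds we take $x=KL$ for unions over polynomially many indices, and $x=KsL$ for unions over the sets $|T|\le s$.

**Step 1: Changing the fitted set has little effect.** Let $g(a)=a^\top(G-\tau\mathbf I)a$ and $g_{jk}=a_j^\top(G-\tau\mathbf I)a_k$. Then

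$$g_{jk}=\langle\theta_j,\theta_k\rangle+a_j^\top E\theta_k+a_k^\top E\theta_j+a_j^\top Wa_k. \tag{6}$$

Gaussian tails and Lemma 3.1 give

$$|a_j^\top E\theta_k|\lesssim\sqrt L\|\theta_k\|,\qquad|a_j^\top Wa_k|\lesssim L,\qquad\|C^{1/2}\hat\theta_j\|^2\lesssim m_j. \tag{7}$$

Let $|T|\le s$, $|\mathcal S\cup T\cup J|\le3s$ and $U=J\cup(T\triangle\mathcal S)$. We claim that

$$\sum_{j\in J}|g(a_j(T))-g(a_j)|\lesssim\delta\,m(U). \tag{8}$$

Fix signs for the summands. By Lemma 4, the signed sum equals $\sum_{j,k\in U}M_{jk}g_{jk}$ for a deterministic symmetric $M$ with $\|M\|_*\lesssim\delta$. In case (a), (8) follows from $|g_{jk}|\lesssim m_j+m_k$.

In case (b), there are at most $(6I)^k$ choices of $T$, $J$ and signs with $|U|=k$, so we take $x=3kL$. The first term of (6) contributes $O(\delta m(U))$. The middle terms contribute a Gaussian variable with standard deviation $O(\delta\sqrt{m(U)})$, which is therefore $O(\delta\sqrt{m(U)kL})$. The last term contributes $\operatorname{tr}(M'W)$, where $M'$ has rank at most $k$ and $\|M'\|_{op}\lesssim\delta$. This is $O(\delta kL)$ by Lemma 3.1. Since $kL\le m(U)$, (8) follows.

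We also need a deterministic variant. Let $q$ be any nonnegative quadratic form on $\mathbb R^N$ with $q(a_j)\lesssim m_j$ for all $j$. Then

$$\sum_{j\in J}\ \sup_{|f|\le q}|f(a_j(T))-f(a_j)|\lesssim\delta\,m(U), \tag{9}$$

where $f$ ranges over quadratic forms. Indeed, $|f(a+h)-f(a)|\le2\sqrt{q(a)q(h)}+q(h)$, and Lemma 4 gives $\sum_{j\in J}q(a_j(T)-a_j)\lesssim\delta^2m(T\triangle\mathcal S)$. The Cauchy–Schwarz inequality completes the argument.

**Step 2: Screening gives $d(T_0)\lesssim sL$.** The columns in $T$ are linearly independent by Lemma 4. Hence

$$(N-|T|)(\hat\tau_T-\tau)=\operatorname{tr}W-\operatorname{tr}\{(\mathbf I-Q_T)W\}+2\operatorname{tr}(Q_T\Theta E^*)+\|Q_T\Theta\|_{HS}^2 .$$

The last term is at most $\tau_1d(T)$. The third is Gaussian with variance at most $4\tau_1d(T)$. Using Lemma 3.1 for the first two, we get

$$|\hat\tau_T-\tau|\lesssim\frac L{\sqrt N}+\frac{sL+\tau_1d(T)}N. \tag{10}$$

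In particular, $s|\hat\tau_T-\tau|=o(sL+d(T))$.

Let $T^+$ follow $T$ in the screening stage. Put $J_1=\mathcal S\setminus T^+$, and choose $J_2\subset T^+\setminus\mathcal S$ of the same size. The screening statistics have a sum over $J_1$ no larger than their sum over $J_2$. By (6) and (7), $g(a_j)\ge\|\theta_j\|^2/2-KL$ on $\mathcal S$, and $g(a_j)\le KL$ off $\mathcal S$. Thus (8) and (10) give

$$\tfrac12d(T^+)\le KsL+o(1)\{d(T)+d(T^+)\}.$$

So $d(T^+)\le d(T)/4+K_1sL$ for a constant $K_1$.

It follows that $d$ at least halves at each step until it is at most $4K_1sL$, and it then stays below this level. Every positive value of $d$ lies in one of the intervals $[\|\theta_j\|^2,s\|\theta_j\|^2]$, $j\in\mathcal S$. Each interval contains at most $1+\log_2s$ terms of a halving sequence, so $n_s$ steps suffice. Writing $\hat\tau=\hat\tau_{T_0}$, we have

$$d(T_0)\lesssim sL,\qquad\tau_1d(T_0)=o(N),\qquad|\hat\tau-\tau|=o(\sqrt L). \tag{11}$$

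**Step 3: The spectrum is estimated accurately.** Expand

$$N\hat H=QWQ+Q(\Theta E^*+E\Theta^*+\Theta\Theta^*)Q+(\tau-\hat\tau)Q .$$

Lemma 3.2 gives $\|QWQ-W\|_{HS}\lesssim\sqrt{NsL}$. Since $|E\theta_j|^2\lesssim N\|\theta_j\|^2$, we have $\|Q\Theta E^*\|_{HS}^2\lesssim N\tau_1d(T_0)$. With (11), these bounds show that

$$\|\hat H-W/N\|_{HS}=o(1). \tag{12}$$

Split the errors after their first $d_1=\lceil\sqrt{NL}\rceil=o(N)$ principal components, and split $W=W_1+W_2$ accordingly. We have $\mu_{d_1+1}\le\sqrt{L/d_1}\to0$. Lemma 3.1 on a $1/4$-net of the sphere gives

$$\|W_2\|_{op}\lesssim\sqrt{NL}+N\mu_{d_1+1}=o(N).$$

The first $d_1$ components have total variance $o(N)$, and their sample covariance is consistent in operator norm. By Weyl's inequality, the ordered eigenvalues $\hat\mu_k$ of $\hat H$ satisfy $\sup_k|\hat\mu_k-\mu_k|=o(1)$, where $\hat\mu_k=0$ for $k>N$.

Next, $\mathbb E\|W\|_{HS}^2=N(N+1)\|C\|_{HS}^2$. Entries of $W$ with no common index are independent, and all have fourth moment $O(L^2)$. So $\operatorname{Var}\|W\|_{HS}^2\lesssim N^3L^2$. With (12) this gives $\sum\hat\mu_k^2=\sum\mu_k^2+o(L)$, and therefore $\hat\nu\to1$.

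Consequently $\hat{\mathcal U}\subset\mathcal U:=\{u:|u|\le2/\eta,\ 1-u\mu_1\ge\eta/2\}$, and $(\mathbf I-u\hat H)^{-1}$ is bounded on $\mathcal U$. Since $\operatorname{tr}\hat H=0$, we have $\hat\Lambda(u)=\sum\phi(u\hat\mu_k)$.

On the range of the eigenvalues, both $\phi(ux)$ and $\partial_u\phi(ux)$ have the form $cx^2+f(x)$, with $c$ bounded and $|f'(x)|\lesssim x^2$. Also,

$$\sum_k|f(\hat\mu_k)-f(\mu_k)|\le o(1)\sum_k(\hat\mu_k^2+\mu_k^2)=o(L).$$

Hence

$$\sup_{u\in\mathcal U}\{|\hat\Lambda(u)-\Lambda(u)|+|\hat\Lambda'(u)-\Lambda'(u)|\}=o(L). \tag{13}$$

**Step 4: The statistic is estimated accurately.** Fix $j$, and put $e=a_j/|a_j|$ and $\xi=E^*e$. Form $E'$ by replacing the component $\xi$ of the errors along $e$ with an independent copy $\xi'$. Then $E'$ has the law of $E$ and is independent of $\hat\theta_j$.

The corresponding matrix $W'$ agrees with $W$ as a form on $e^\perp$. By Lemma 3.2,

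$$\|W-W'\|_{op}\le2|We|+2|W'e|\lesssim\sqrt{NL}.$$

Thus $\|\hat H-W'/N\|_{op}=o(1)$. Directly from the definitions,

$$\hat Wa_j=E'\hat\theta_j+\Theta\hat\theta_j+(\tau-\hat\tau)a_j+e\big\{\langle\xi,\theta_j\rangle+|a_j|(\|\xi\|^2-\tau)-\langle\xi',\hat\theta_j\rangle\big\}.$$

The expression in braces is $O(\sqrt{Lm_j})$. By (7) and (11),

$$|Q\Theta\hat\theta_j|^2\le\tau_1\sum_{k\in\mathcal S\setminus T_0}\langle\theta_k,\hat\theta_j\rangle^2\lesssim\tau_1d(T_0)m_j=o(Nm_j).$$

Given $\hat\theta_j$, the vector $E'\hat\theta_j$ has independent centered normal entries of variance $O(m_j)$. Therefore $\max_{|T|\le s}|(\mathbf I-Q_T)E'\hat\theta_j|^2\lesssim sLm_j$. Altogether,

$$Q\hat Wa_j=E'\hat\theta_j+o(\sqrt{Nm_j}),\qquad|Q\hat Wa_j|^2\lesssim Nm_j. \tag{14}$$

For $u$ in a $1/L$-net of $\mathcal U$, let $y=(1-uC)^{-1}\hat\theta_j$. Lemma 3.3, applied conditionally on $\hat\theta_j$, gives

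$$(\mathbf I-u\hat H)E'y=E'(y-uCy)+o(\sqrt{Nm_j})=E'\hat\theta_j+o(\sqrt{Nm_j}).$$

The middle term of $\hat V_u(a_j)$ is therefore

$$\frac uN(E'\hat\theta_j)^\top E'y+o(m_j)=u\langle\hat\theta_j,Cy\rangle+o(m_j),$$

by Bernstein's inequality. That middle term and $u\langle\hat\theta_j,Cy\rangle$ both have $u$-derivative $O(m_j)$, so the approximation extends to all of $\mathcal U$. Finally,

$$V_u(a_j)=g(a_j)+u\langle\hat\theta_j,Cy\rangle-\Lambda'(u)|a_j|^2 .$$

With (11) and (13) we conclude that

$$\sup_{u\in\mathcal U}|\hat V_u(a_j)-V_u(a_j)|=o(m_j). \tag{15}$$

**Step 5: The scores at the true model are separated.** On $\mathcal K=\{(u,v)\in\mathcal U^2:v-u\ge\eta/2\}$ we have $0\le t\lesssim L$ and $\hat t-t=o(L)$. The functions $t$ and $V_u(a_j)$ have Lipschitz constants $O(L)$ and $O(m_j)$ there. We apply Lemma 2 to $a_j/\sqrt{\omega'}$ with $x=\sqrt L$, where $\omega'=\max_j|a_j|^2=\omega+o(1)$. Note that $\omega\ge(1-\delta)^2$, because $z_j^\top x_j\ge1-\delta$.

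For the null predictors, take a union bound over $j$ and a $1/L$-net of $\mathcal K$. The failure probability is $O(L^2e^{-\eta\sqrt L/4})\to0$. By (15),

$$R(a_j)\le-\eta\omega L+o(L),\qquad j\notin\mathcal S. \tag{16}$$

For $j\in\mathcal S$, apply Lemma 1.2 to $C_{\rho_j}$ with $\epsilon/2$. The value of $\nu$ for this operator lies in $[1/(1+r),1]$. Subtracting $\rho_j$ from the resulting pair gives deterministic $(u_j,v_j)$ with

$$F_{C_{\rho_j}}(u_j+\rho_j,v_j+\rho_j)\le(1+\epsilon/2)\Psi_{C_{\rho_j}},$$

$$\min(u_j+\rho_j,\ v_j-u_j,\ 1-v_j\mu_1)\ge c,\qquad|u_j|,|v_j|\le34(1+r).$$

Take $\eta_0=\min\{c/2,\epsilon/(70(1+r))\}$. Then $(u_j,v_j)$ is within $O(1/L)$ of a pair admitted in the definition of $R$. Also $\eta L\le\epsilon\Psi_{C_{\rho_j}}/4$, by Lemma 1.1. The second part of Lemma 2 and a union bound over $\mathcal S$ give

$$V_{u_j}(a_j)-\omega t(u_j,v_j)\ge\|\theta_j\|_{\rho_j}^2-(1+\epsilon/2)\omega\Psi_{C_{\rho_j}}-o(L). \tag{17}$$

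Combining (4), (15) and (17),

$$R(a_j)\ge\frac{\epsilon}{4(1+\epsilon)}\|\theta_j\|_{\rho_j}^2-o(m_j).$$

Here $\|\theta_j\|^2_{\rho_j}\gtrsim m_j$, by (4) and $\|\theta_j\|_{\rho_j}^2\ge\|\theta_j\|^2/(1+r)$. So there is a constant $c_1>0$ with

$$R(a_j)\ge c_1m_j\quad(j\in\mathcal S),\qquad R(a_j)\le-c_1m_j\quad(j\notin\mathcal S). \tag{18}$$

**Step 6: Selection terminates at $\mathcal S$.** The forms $\hat V_u-g$, $u\in\mathcal U$, are bounded in absolute value by

$$q(a)=K\{|Q\hat Wa|^2/N+L|a|^2\},$$

and $q(a_j)\lesssim m_j$ by (14). Thus (8) and (9) give $\sum_{j\in J}|R(a_j(T))-R(a_j)|\lesssim\delta m(U)$.

Let $T^+$ follow $T$ in the selection stage, and take $J=T^+\triangle\mathcal S$. Since $\mathcal S$ is a candidate in the maximization, (18) yields

$$0\le\sum_{j\in T^+}R(a_j(T))-\sum_{j\in\mathcal S}R(a_j(T))\le-c_1m(J)+K\delta\{m(J)+m(T\triangle\mathcal S)\}.$$

Hence $m(T^+\triangle\mathcal S)\lesssim\delta\,m(T\triangle\mathcal S)$. By (11), $m(T_0\triangle\mathcal S)\lesssim sL$. After $n_s$ steps we have $m(T\triangle\mathcal S)<L$, which forces $T=\mathcal S$. This proves part 1.

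**Step 7: Part 2.** We have $\sqrt N\hat\beta_{O,j}=Y(a)$, where $a$ is the shortest vector with $a^\top x_k=1\{j=k\}$ for $k\in\mathcal S$. By Lemma 4, $|a|\le|a_j|$, so (17) also holds for $a$. Since $V_{u_j}(a)\lesssim\|Y(a)\|^2$ and $t\ge0$, it follows that $\min_{j\in\mathcal S}\|\hat\beta_{O,j}\|\gtrsim b_N$.

On the event $\tilde\beta=\hat\beta_O$, the weights are infinite off $\mathcal S$ and $O(1/b_N)$ on $\mathcal S$. The subgradient equations for (2) give

$$\hat\beta_{\mathcal S}-\hat\beta_{O,\mathcal S}=-\lambda(N\hat\Sigma_{11})^{-1}h,\qquad \|h_j\|\le\tilde w_j .$$

Therefore $\|\hat\beta-\hat\beta_O\|\lesssim\lambda\sqrt{I_0}/(Nb_N)$. This is both $o(b_N)$ and $o(N^{-1/2})$, as required. $\square$

### A.3 Theorem 2: Proof

Working in $(\mathcal H,\|\cdot\|_\rho)$ and rescaling, we may assume $\rho=0$ and $\nu=1$. Take $\zeta,\ell',L'$ from Lemma 1.3 with $\epsilon/2$. Then $\Psi'=\Psi_C(\ell',L')$ lies in $[(1-\epsilon/2)\Psi,\Psi]$.

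**Step 1: A least favorable prior.** Let $(u,v)$ minimize $F$ with $(\ell',L')$ in place of $(\ell,L)$. If $\ell'>0$, an interior minimizer exists because $F$ diverges at the boundary. If $\ell'=0$, then $F$ increases in $u$, so we take $u=0$ and minimize $\{2L'+\Lambda(v)\}/v$. In both cases $v\lesssim1\lesssim v-u$, by Lemma 1.1. Put

$$r_k=\frac{1-u\mu_k}{1-v\mu_k},\qquad\sigma_k^2=\frac{v\mu_k^2}{(1-u\mu_k)(1-v\mu_k)},\qquad q_k=u^2\mu_k\sigma_k^2 .$$

The equations $\partial_vF=0$ and $\partial_uF=0$ become

$$2L'=\sum_k(r_k-1-\log r_k),\qquad2\ell'=\sum_k\{\phi(u\mu_k)+q_k\}. \tag{19}$$

The second is trivial when $u=0$. Substitution into $F$ gives $\Psi'=\sum_k\sigma_k^2$.

Keep finitely many coordinates with $\mu_k>0$, enough that their $\sigma_k^2$ sum to at least $\Psi'-1$. Call a kept coordinate *large* if $r_k>\sqrt L$, and *small* otherwise. By (19), the large coordinates have $\sum r_k\lesssim L$, so there are $O(\sqrt L)$ of them. The small ones have $\sigma_k^2\le vr_k/(v-u)^2\lesssim\sqrt L$.

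Define a law $\mathbb Q$ for $(\theta,g)\in\mathcal H^2$, independent across coordinates, as follows.

- For small $k$, let $\theta_k\sim\mathcal N(0,\sigma_k^2)$ and $g_k\mid\theta_k\sim\mathcal N(-u\mu_k\theta_k,\ \mu_k(1-u\mu_k))$.
- For large $k$, let $\theta_k=\sigma_k$ and $g_k\sim\mathcal N(-u\mu_k\sigma_k,\ \mu_k)$.
- For all other $k$, let $\theta_k=0$ and $g_k\sim\mathcal N(0,\mu_k)$.

Let $h_0$ be the density of $\theta+g$, and $h_1$ the conditional density of $g$ given $\theta$, both relative to $\mathcal N(0,C)$. For small $k$, $\theta_k+g_k\sim\mathcal N(0,r_k\mu_k)$. For large $k$, it has variance $\mu_k$ and squared mean $v\mu_k^2r_k\le r_k\mu_k$.

Now use (19), together with $(r-1)^2\le2r(r-1-\log r)$ for $r\ge1$. Under $\mathbb Q$ we find

$$\mathbb E\log h_0\le L'+O(\sqrt L\log L),\qquad\operatorname{Var}\log h_0\le\sum_{\rm small}\frac{(r_k-1)^2}2+\sum_{\rm large}r_k\lesssim L^{3/2},$$

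$$\mathbb E\log h_1\le\ell',\qquad\operatorname{Var}\log h_1\le\sum_k\Big(q_k+\frac{u^2\mu_k^2}2\Big)+\sum_{\rm small}\frac{q_k^2}2\lesssim L^{3/2}.$$

Also $\operatorname{Var}\|\theta\|^2\lesssim L^{3/2}$. By Chebyshev's inequality, the event

$$A=\{h_0\le e^{L'+\zeta L/2},\ \ h_1\le e^{\ell'+\zeta L/2},\ \ (1-\epsilon)\Psi\le\|\theta\|^2\le2\Psi\}$$

has $\mathbb Q(A)\to1$.

Let $\pi$ be the law of $\theta$ conditioned on the last requirement in $A$. Define $f(\theta,g)\in[0,1]$ by $f=1_A$ if $\ell'=0$, and by $f=e^{-\ell'-\zeta L/2}h_11_A$ otherwise. Let $\theta\sim\pi$ and $g\sim\mathcal N(0,C)$ be independent. Changing measure first by $h_1$ and then by $h_0$ shows that, for every measurable $\psi\ge0$,

$$\mathbb E\{f(\theta,g)\psi(\theta+g)\}\le\gamma\,\mathbb E\psi(g). \tag{20}$$

If $\ell'=0$, then $\gamma=2I^{1-\zeta/2}$ and $\mathbb Ef\to1$. If $\ell'>0$, then $\gamma=2I/I_0$ and $\mathbb Ef\ge I^{\zeta/2}/(2I_0)$.

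**Step 2: Reduction to weakly correlated columns.** We reduce correlations by conditioning on a random set, an idea familiar from correlation rounding (Raghavendra and Tan, 2012). List the indices outside $\mathcal R$ in uniformly random order $j_1,j_2,\dots$, and put

$$\Delta_n=\omega_*\mathbb E|Q_{\mathcal R\cup\{j_1,\dots,j_n\}}x_{j_{n+1}}|^2 .$$

By exchangeability this sequence is nonincreasing, and it lies in $[0,1]$.

If $\ell'=0$, set $m=1$ and $n=0$. Otherwise $I_0>I^\zeta$, and we set $m=\lfloor I_0/L\rfloor$. By the pigeonhole principle there is then an $n$ with $n+m\le I_0/2$ and $\Delta_n-\Delta_{n+m}\le1/\lfloor L/2\rfloor$. Let

$$\mathcal R'=\mathcal R\cup\{j_1,\dots,j_n\},\qquad\mathcal S'=\{j_{n+1},\dots,j_{n+m}\}.$$

For $j\in\mathcal S'$ take $\beta_j=\sqrt{\omega_*/N}\,\theta_j$, with independent $\theta_j\sim\pi$. On $\mathcal R'$, take coefficients which cancel the projection of this signal onto the span of the columns in $\mathcal R'$, and add a fixed element $h$ to each. Set the other coefficients to zero. Since $\pi$ has bounded support, $\beta\in\mathcal B$ surely once $\|h\|$ is large enough.

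Now give the selector more information. Reveal $\mathcal R'$, so that the contribution of $h$ can be subtracted. For each $j\notin\mathcal R'$, supply an extra observation $c_j\theta_j+\mathcal N(0,C)$, where $c_j^2=1-\omega_*|Q_{\mathcal R'}x_j|^2$ and $\theta_j=0$ off $\mathcal S'$.

The result is a regression with coefficients $\theta_j$ and unit columns

$$\tilde x_j=(\sqrt{\omega_*}\,Q_{\mathcal R'}x_j,\ c_je_j).$$

Given $\mathcal R'$, its support $\mathcal S'$ is uniform among sets of size $m$ outside $\mathcal R'$. It suffices to show that $\mathcal S'$ is recovered with probability tending to zero.

For $j\in\mathcal S'$, let $\alpha_j$ be the length of the projection of $\tilde x_j$ onto the span of the earlier columns of $\mathcal S'$. If $J$ indexes these earlier columns, then

$$\alpha_j^2\le\omega_*(|Q_{\mathcal R'}x_j|^2-|Q_{\mathcal R'\cup J}x_j|^2).$$

So when $\ell'>0$, we have $\mathbb E\alpha_j^2\le\Delta_n-\Delta_{n+m}\to0$ at each of the $m$ positions.

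**Step 3: Some true predictor is hidden by the noise.** Let $g_j\sim\mathcal N(0,C)$ be the noise component along $\tilde x_j$. Using independent randomization, mark $j\in\mathcal S'$ with probability $f(\theta_j,g_j)$. We show that some index is marked with probability tending to one. This is immediate if $\ell'=0$, so assume $\ell'>0$.

Condition on the ordering, and let $\bar f(g)=\int f(\theta,g)\,d\pi(\theta)$. Given the variables attached to earlier indices, $j$ is marked with probability

$$p_j=\mathbb E\Big\{\bar f\Big(\alpha_j\xi+\sqrt{1-\alpha_j^2}\,\xi'\Big)\,\Big|\,\xi\Big\},$$

where $\xi,\xi'$ are independent $\mathcal N(0,C)$. The function $\bar f$ depends on finitely many coordinates.

We use the reverse hypercontractive inequality of Borell (1982) with exponents $p\in(0,1)$ and $-1$. It states that $\mathbb E(1/p_j)\le(\mathbb E\bar f^{\,p})^{-1/p}$ whenever $\alpha_j^2\le(1-p)/2$. Take $p=1-\zeta/4$, and use $\bar f^{\,p}\ge\bar f$. For $\alpha_j^2\le\zeta/8$ this gives

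$$\mathbb E(1/p_j)\le(2I_0^{1-\zeta/2})^{1/(1-\zeta/4)}\le4I_0^{1-\zeta/4}.$$

Averaging over the ordering, at each position we have

$$P(p_j<L^2/I_0)\le P(\alpha_j^2>\zeta/8)+4L^2I_0^{-\zeta/4}\to0,$$

uniformly in the position. Hence $\sum_jp_j\ge L/3$ with probability tending to one.

The indicator that no mark has yet occurred, multiplied by the exponential of the running sum of the $p_j$, is a supermartingale. Therefore $P(\text{no mark})\le e^{-L/3}+o(1)$.

**Step 4: Counting.** The last step is a change of measure of the kind used in information-spectrum converses (Scarlett and Cevher, 2017). Condition on $\mathcal R'$, and let $P_T$ be the law under support $T$ with independent coefficients from $\pi$.

Given the other coefficients and the noise orthogonal to $\tilde x_j$, the data depend on $(\theta_j,g_j)$ only through $\theta_j+g_j$. So (20) gives

$$P_T(\hat{\mathcal S}=T,\ j\text{ is marked})\le\gamma P_{T\setminus\{j\}}(\hat{\mathcal S}=T).$$

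For a fixed set $T\setminus\{j\}$, the events on the right are disjoint as $j$ varies. Sum over $j\in T$ and average over $T$. With $I'=I-|\mathcal R'|$,

$$P(\hat{\mathcal S}=\mathcal S')\le P(\text{no mark})+\gamma\binom{I'}{m-1}\Big/\binom{I'}m\le o(1)+\frac{2\gamma m}I .$$

The last term is $4I^{-\zeta/2}$ if $\ell'=0$, and at most $4/L$ otherwise. $\square$

### A.4 Proposition 1 and the Corollaries

**Proposition 1.** For case 1 we use Maurey's sampling argument (Pisier, 1981). Write $h=h_ie_i+h'$ with $h_i'=0$. Let $\bar h$ be the average of $k-1$ independent vectors, each equal to $|h'|_1\operatorname{sign}(h'_j)e_j$ with probability $|h'_j|/|h'|_1$, and let $\bar h=0$ if $h'=0$. Then

$$\kappa h_i^2\le\mathbb E|\mathsf X(h_ie_i+\bar h)|^2\le|\mathsf Xh|^2+|h|_1^2/(k-1).$$

Thus $h_i\le\kappa^{-1/2}|\mathsf Xh|+\gamma_0|h|_1$ for all $h$, where $\gamma_0=\{\kappa(k-1)\}^{-1/2}$. The right side is the support function of the compact convex set

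$$\{\mathsf X^\top z+y:\ |z|\le\kappa^{-1/2},\ |y|_\infty\le\gamma_0\},$$

so this set contains $e_i$. Hence $\omega\le1/\kappa$, and (a) holds with $\delta=3s\gamma_0\to0$.

Case 2 is immediate. In case 3, let $\mathsf X_0$ be the raw design divided by $\sqrt N$, and let $D$ be the diagonal matrix of its column lengths. Take $Z=\mathsf X_0\Sigma^{-1}D$, so that

$$B=D(\mathbf I-\Sigma^{-1}\mathsf X_0^\top\mathsf X_0)D^{-1}.$$

For unit vectors $y,y'$, the quantity $y^\top\Sigma^{-1}\mathsf X_0^\top\mathsf X_0y'$ is an average of uniformly subexponential variables with mean $y^\top y'$. Apply Bernstein's inequality over nets of $3s$-sparse vectors, and do the same for $|\mathsf X_0y|^2$ and $|\mathsf X_0\Sigma^{-1}y|^2$. This gives $\|D-\mathbf I\|_{op}\to0$, condition (b) with $\delta\lesssim\sqrt{sL/N}$, and the stated value of $\omega$. $\square$

**Corollary 1.** The upper bound follows from Proposition 1.1 and Theorem 1, since $\tau_1\le I_0$ and $\Psi_C$ increases in $\ell$. It is uniform because Theorem 1 applies to every sequence in the class.

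For the lower bound, take unit vectors $y_1,\dots,y_I\in\mathbb R^{N-1}$ whose restricted isometry constant of order $k$ is $\delta\to0$. Normalized random sign vectors have this property when $kL=o(N)$ (Baraniuk et al., 2008). Put $\kappa'=\kappa/(1-\delta)$ and $x_i=(\sqrt{\kappa'}y_i,\sqrt{1-\kappa'})$, so that $\kappa_k\ge\kappa$. Let $|\mathcal R|=\lfloor I_0/2\rfloor$. Subtracting from $x_i$ the average of the columns in $\mathcal R$ shows that

$$|Q_{\mathcal R}x_i|^2\le\kappa'(1+\delta)(1+1/|\mathcal R|)=\kappa+o(1).$$

Now apply Theorem 2. $\square$

**Corollary 2.** Take $\rho=1/\varsigma$. Then $\|h\|_\rho^2=\varsigma\langle h,(C+\varsigma)^{-1}h\rangle$, and by Example 1,

$$\Psi_{C_\rho}\sim\frac{2\varsigma\mu_1}{\varsigma+\mu_1}(\sqrt L+\sqrt\ell)^2 .$$

So (4) holds eventually for any fixed $\epsilon<\min(1,\varsigma/\mu_1)$. $\square$
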